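# Warped kernel estimators between current-status and right-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chagny (2012) treats current-status and right-censored data as separate applications of warped kernels. They are extreme cases of double censoring, where a lifetime is seen exactly only inside a random window. We ask whether one adaptive warped kernel estimator of the distribution function can serve the whole family. Linear warping cannot, but it works once Turnbull's estimator replaces the responses and each uncensored observation counts twice in the warping function. We prove a nonasymptotic oracle inequality with no logarithmic loss. It holds for any continuous lifetime law and any independent window whose endpoints have no atoms in $(0,\infty)$. For uniformly placed windows of width $w$ and Hölder smoothness $\beta\ge1$, we find the minimax rate $\min\{n^{-2\beta/(2\beta+1)},(n\sqrt w)^{-1}\}$. Given a kernel of sufficient order, the estimator attains it without knowing $\beta$ or $w$.

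**Keywords:** Adaptive estimation. Double censoring. Oracle inequality. Warped kernel.

**AMS Subject Classification:** 62G05; 62N02.

## 1. Introduction

### 1.1. Motivation

Warping means smoothing on a time scale set by the design (Yang 1981; Stute 1984; Kerkyacharian and Picard 2004). Chagny (2012) combines it with the bandwidth selection of Goldenshluger and Lepski (2011), and proves oracle inequalities for a known warping function. Two of her examples involve censoring, and each has its own target and its own warping function.

These examples differ only in how long a subject is watched: for an instant in one, and from birth in the other. We study everything in between.

### 1.2. Examples covered by the framework

The lifetime $Z\in(0,\infty)$ has a continuous c.d.f. $F$. It is independent of a window $[L,R]\subset[0,\infty]$, where $L<\infty$ and $R>0$. Neither $L$ nor $R$ has an atom in $(0,\infty)$. These assumptions hold throughout. We observe
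$$X=\max(L,\min(Z,R)),\qquad Y=\mathbf 1_{Z>R}-\mathbf 1_{Z<L}.$$
The window is not recorded, and its law is unknown. Put $\pi(x)=\mathbb P(L\le x\le R)$. We keep Chagny's labels for the extreme cases.

**Example E3: current status ($L=R$).** Here $\pi=0$. The maximum likelihood estimator converges at rate $n^{-1/3}$ (Groeneboom and Wellner 1992). Groeneboom, Jongbloed and Witte (2010) smooth it, and obtain asymptotic normality at rate $n^{-2/5}$ under positivity and smoothness conditions. Brunel and Comte (2009) give adaptive estimators, using the fact that this is a regression model.

**Example E4: right censoring ($L=0$).** Here the Kaplan–Meier estimator is explicit and converges at rate $n^{-1/2}$. Chagny's target in this example is the hazard rate. Ours is always $F$.

**General windows.** The standard estimator is that of Turnbull (1974). Chang and Yang (1987), Chang (1990) and Gu and Zhang (1993) develop its theory, and Ren (1997) studies kernel density estimators based on it. These results are asymptotic, for a fixed censoring law with $\pi>0$. We know of no earlier oracle inequality for $F$, and no earlier rate faster than $n^{-1/3}$, that is uniform over the law of the window.

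### 1.3. The warping method under double censoring

We smooth Turnbull's estimator on a warped scale. Smoothing a maximum likelihood estimator is the approach of Groeneboom, Jongbloed and Witte (2010). Our contribution is a scale on which the result can be analysed for every window. On this scale the stochastic error is at most of order $(nh)^{-1/2}$, where $h$ is the bandwidth. Its $L^2$-norm also concentrates well enough for bandwidth selection to cost only a constant factor.

We then add the bandwidth $h=0$ to the collection, with a data-driven variance term. This lets the procedure stop smoothing when exact observations are frequent.

### 1.4. Organization of the paper

Section 2 defines the estimator and Section 3 states its risk bounds. Section 4 determines the minimax rate for windows of fixed width. Section 5 contains the proofs.

## 2. The method of estimation

### 2.1. Notations

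We identify a measure with its distribution function. The measures $Q_j(dx)=\mathbb P(X\in dx,Y=j)$ satisfy
$$dQ_{-1}=F\,dF_L,\qquad dQ_0=\pi\,dF,\qquad dQ_1=(1-F)\,dF_R.\tag{1}$$
On $(0,\infty)$ we have $d\pi=dF_L-dF_R$, and we put $\nu=F_L+F_R$. The warping function and the loss are
$$\phi=Q_{-1}+2Q_0+Q_1,\qquad \|f\|^2=\int f^2\,d\phi .$$
Thus $dF_X\le d\phi\le2\,dF_X$, and $\phi=F_X$ in Example E3.

The auxiliary function is $g(u)=\mathbb P(\phi(Z)\le u)$, $u\in\mathbb R$. It satisfies $F=g\circ\phi$, $\phi$-almost everywhere. For a kernel $K$, set $K_h=K(\cdot/h)/h$ and $g_h=K_h\star g$.

We have $2n$ independent observations. The first $n$ give the empirical versions $\hat Q_j$ and $\hat\phi$. The others serve only to evaluate norms:
$$\|f\|_*^2=\frac1n\sum_{i=n+1}^{2n}(1+\mathbf 1_{Y_i=0})f^2(X_i).$$
Finally, $\mathcal H_n=\{2^{-j}:0\le j\le\log_2n\}$ and $\delta_h=\sqrt{h/n}$.

### 2.2. Collection of warped kernel estimators

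Let $m=\pi F(1-F)$. By (1),
$$dm=(1-F)\,dQ_{-1}+(1-2F)\,dQ_0-F\,dQ_1=d(Q_{-1}+Q_0)-F\,d\phi.\tag{2}$$
This explains the choice of $\phi$. In Example E3, $m=0$, and (2) is the identity behind Chagny's linear estimator.

In general, no reweighting removes the extra term. Indeed, suppose that $\sum_j\theta_j\,dQ_j=F\sum_j\vartheta_j\,dQ_j$ in every model, for some constants $\theta_j,\vartheta_j$. Uncensored data force $\theta_0=\vartheta_0=0$. Right-censored and left-censored data then force the other constants to vanish.

We therefore start from the likelihood. Let $S_i$ be $[0,X_i)$, $\{X_i\}$ or $(X_i,\infty]$ when $Y_i$ is $-1$, $0$ or $1$ respectively. Let $\hat F$ maximize
$$\ell(H)=\frac1n\sum_{i=1}^n\ln H(S_i)$$
over probability measures on $[0,\infty]$. Here and below, any measurable choice of maximizer is allowed. Put $\hat g(u)=\hat F\{y:\hat\phi(y)\le u\}$ and
$$\hat s_h=(K_h\star\hat g)\circ\hat\phi,\qquad \hat s_{h,h'}=(K_h\star K_{h'}\star\hat g)\circ\hat\phi .$$
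For the zero bandwidth, set $\hat s_0=\hat F$ and $\hat s_{h,0}=\hat s_{0,h}=\hat s_h$.

### 2.3. Automatic bandwidth selection

For $h\in\mathcal H_n$, let $V(h)=\kappa/(nh)$, where $\kappa$ is a constant.

To define $V(0)$, we measure how easily the likelihood lets $\hat F(t)$ move. Let $H^+$ maximize $\ell(H)+6\delta_hH(t)$, and let $H^-$ maximize $\ell(H)-6\delta_hH(t-)$. Put
$$\hat F_h^+(t)=H^+(t),\qquad \hat F_h^-(t)=H^-(t-),\qquad W_h=\hat F_h^+-\hat F_h^- .$$
Comparing the criteria shows that $\hat F_h^-\le\hat F\le\hat F_h^+$. This is a Lagrangian form of the likelihood ratio intervals of Thomas and Grunkemeier (1975) and Banerjee and Wellner (2001). Set
$$V(0)=16\min_{h\in\mathcal H_n}\{\|W_h\|_*^2+V(h)\}.$$
With $h,h'$ ranging over $\mathcal H_n\cup\{0\}$, the Goldenshluger–Lepski rule reads
$$A(h)=\max_{h'}\{\|\hat s_{h,h'}-\hat s_{h'}\|_*^2-V(h')\}_+,\qquad \hat h\in\arg\min_h\{A(h)+V(h)\},\qquad \hat s=\hat s_{\hat h}.$$

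## 3. Theoretical results

### 3.1. Assumptions and smoothness classes

**Assumption (K).** The kernel has bounded variation, is supported in $[-1,1]$, and integrates to one.

For rates, let $[\beta]$ be the largest integer strictly less than $\beta$. The kernel has order $l$ if $\int u^jK(u)\,du=0$ for $1\le j\le l$. The Nikol'skii class $\mathcal N_2(\beta,D)$ is defined by
$$\|g^{([\beta])}(\cdot+z)-g^{([\beta])}\|_{L^2(\mathbb R)}\le D|z|^{\beta-[\beta]},\qquad z\in\mathbb R .$$

The benefit of exact observations is measured by
$$\Gamma_h(t)=\int_{\{x:\,|\nu(x)-\nu(t)|\le h/2\}}\frac{\delta_h}{\pi(x)+\delta_h}\,dF(x).$$
This is the mass of $F$ near $t$, discounted wherever $\pi$ exceeds $\delta_h$.

### 3.2. Risk bounds

**Proposition 1.** *Assume (K). For $1/n\le h\le1$, $x>0$ and $p\ge2$,*
$$\mathbb E|\hat s_h(x)-g_h(\phi(x))|^p\le C(nh)^{-p/2},$$
*where $C$ depends only on $K$ and $p$.*

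**Theorem 1.** *Assume (K). There is $\kappa_0$, depending only on $K$, such that for $\kappa\ge\kappa_0$, every $n$, and every model of Section 1.2,*
$$\mathbb E\|\hat s-F\|^2\le C\min_{h\in\mathcal H_n}\Big\{\min\big(\|g_h-g\|^2_{L^2(\mathbb R)},\ \|\Gamma_h\|^2\big)+\frac1{nh}\Big\}.\tag{3}$$
*The constant $C$ depends only on $K$ and $\kappa$.*

- **About the meaning of (3).** The first entry of the inner minimum gives Chagny's bias–variance bound, now for every window and with an estimated warping function. The second entry can improve on it. For instance, if $\int dF/\pi<\infty$, then $h=1$ gives a risk of at most $C\{1+(\int dF/\pi)^2\}/n$.
- **About the assumptions.** No density and no lower bound on $\pi$ is required. The law of the window may change with $n$.
- **About implementation.** The estimator requires finite-dimensional concave maximizations, so it costs more than a linear one. We have not tried to make $\kappa_0$ small enough for practical use.

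**Corollary 1.** *Under the assumptions of Theorem 1, let $g\in\mathcal N_2(\beta,D)$ and let $K$ have order $[\beta]$. Then*
$$\mathbb E\|\hat s-F\|^2\le Cn^{-2\beta/(2\beta+1)},$$
*where $C$ depends only on $K,\kappa,\beta,D$.*

## 4. Illustration: windows of fixed width

Let $L$ be uniform on $[0,3]$, and let $R=L+w$ with $0\le w\le1$. Let $\mathcal F(\beta,D)$ consist of the c.d.f.s of laws on $[1,2]$ whose derivative of order $[\beta]$ is $(\beta-[\beta])$-Hölder on $\mathbb R$ with constant $D$. Put
$$\psi_n(\beta,w)=\min\Big\{n^{-2\beta/(2\beta+1)},\ \frac1{n\sqrt w}\Big\}.$$

**Theorem 2.** *Let $\beta\ge1$, and let $D$ be large enough in terms of $\beta$. Let $K$ satisfy (K) and have order $[\beta]$, and let $\kappa\ge\kappa_0$. There are $c,C>0$, independent of $n$ and $w$, such that*
$$c\,\psi_n(\beta,w)\le\inf_{\tilde s}\sup_{F\in\mathcal F(\beta,D)}\mathbb E\|\tilde s-F\|^2\le\sup_{F\in\mathcal F(\beta,D)}\mathbb E\|\hat s-F\|^2\le C\,\psi_n(\beta,w).$$
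*The infimum includes estimators that know the law of the window.*

So follow-up improves on the current-status rate exactly when $w\gg n^{-2/(2\beta+1)}$. The risk is then smaller, by a factor $\sqrt w$, than the order $1/(nw)$ given by the exact observations alone. Tang, Banerjee and Kosorok (2012) study a different transition away from cube-root behaviour, caused by inspection on a grid.

## 5. Proofs

In this section, "observation" means one of $X_1,\dots,X_n$. These are almost surely distinct. The map $x\mapsto1/x$ preserves the framework and exchanges left and right censoring. We call it *reflection*.

Let $H$ be a probability measure on $[0,\infty]$, and let $\rho\ge0$ be a step function. We say that $(H,\rho)$ *solves the score equations* on an interval if, on that interval, $H$ has no atom at a censored observation and
$$\rho\,dH=d\hat Q_0,\qquad d\rho=\frac{d\hat Q_{-1}}H-\frac{d\hat Q_1}{1-H}.\tag{4}$$
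The values of $\rho$ at censored observations play no role. The next lemma restates the usual optimality conditions (compare Mykland and Ren 1996).

**Lemma 1.** *Suppose that $t$ is not an observation, that $\lambda\ge0$, and that $H$ maximizes $\ell(H)+\lambda H(t)$. There is a $\rho$ such that $(H,\rho)$ solves the score equations on $[0,t)$ and on $(t,\infty]$, with*
$$\rho(t+)=\rho(t-)+\lambda,\qquad \rho(t-)H\{t\}=0 .$$

*Proof.* Set
$$\rho(x)=1+\lambda H(t)-\lambda\mathbf 1_{x\le t}-\frac1n\sum_{i:Y_i\ne0}\frac{\mathbf 1_{x\in S_i}}{H(S_i)}.$$
Differentiating the criterion towards the point mass at $x$ gives
$$\rho(x)\ge \frac1n\sum_{i:Y_i=0}\frac{\mathbf 1_{x=X_i}}{H\{X_i\}}.$$
Both sides have the same $H$-integral, so equality holds $H$-almost everywhere. This gives $\rho\ge0$ and $\rho\,dH=d\hat Q_0$.

At a censored observation, $\rho$ exceeds one of its one-sided limits. It is thus positive there, and $H$ has no atom there. The other claims follow from the formula for $\rho$. □

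We write $\hat\pi$ for the function $\rho$ associated with $\hat F$ and $\lambda=0$.

### 5.1. Proof of Proposition 1 and Theorem 1

Let $I_h(x)=\{y:|\phi(y)-\phi(x)|\le3h\}$. With $J$ ranging over the subintervals of $I_h(x)$, put
$$\Delta_h(x)=\max_j\sup_J|(\hat Q_j-Q_j)(J)|,\qquad U_h(x)=\frac1h\Big\{\Delta_h(x)+\sup_J\Big|\int_J(\hat F-F)\,d\phi\Big|\Big\}.$$
Let $e_h(t)$ be the distance from $F(t)$ to $[\hat F_h^-(t),\hat F_h^+(t)]$. Both results follow from the next lemma.

**Lemma 2.** *For $1/n\le h\le1$ and $p\ge2$, with constants that do not depend on the model:*

*(a)* $\mathbb E\,U_h(x)^p\le C_p(nh)^{-p/2}$;

*(b)* $\mathbb E\|W_h\|^2\le C\{\|\Gamma_h\|^2+1/(nh)\}$;

*(c)* $\mathbb E\{\|U_h\|^2+\|e_h\|^2-C_0/(nh)\}_+\le Ch/n$.

**Step 1: the smoothing error.** Let $\mathcal K$ have integral one, support in $[-2h,2h]$ and total variation at most $C/h$. We claim that
$$|(\mathcal K\star\hat g)(\hat\phi(x))-(\mathcal K\star g)(\phi(x))|\le C'U_h(x).\tag{5}$$
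With $\mathbb K(u)=\int_{-\infty}^u\mathcal K$, the first term equals $\int\mathbb K(\hat\phi(x)-\hat\phi(y))\,d\hat F(y)$. Replace $\hat\phi$ by $\phi$ in this integral.

- If $4\Delta_h(x)\le h$, the integrand is unchanged outside $I_h(x)$. Inside, it changes by at most $4\|\mathcal K\|_\infty\Delta_h(x)$.
- Otherwise, it changes by at most $\|\mathcal K\|_{L^1}\le16\|\mathcal K\|_\infty\Delta_h(x)$.

After integration by parts, the remaining error is
$$\int\mathcal K(\phi(x)-\phi(y))(\hat F-F)(y)\,d\phi(y).$$
Its absolute value is at most the total variation of $\mathcal K$ times $hU_h(x)$. This proves (5), and Proposition 1 follows from Lemma 2(a).

**Step 2: remainders.** Write $r_n$ for any nonnegative variable with $\mathbb Er_n\le C/n$. Summing Lemma 2(c) over $\mathcal H_n$ gives
$$\|U_{h'}\|^2+\|e_{h'}\|^2\le\frac{C_0}{nh'}+r_n\qquad\text{for all }h'\in\mathcal H_n.\tag{6}$$

Fix $h\in\mathcal H_n\cup\{0\}$, and write $T_{h,h'}=\hat s_{h,h'}-\hat s_{h'}$. These functions are bounded in terms of $K$. For such a bounded function $f$ of the first sample, Bernstein's inequality gives
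$$\mathbb P\big(\big|\|f\|_*^2-\|f\|^2\big|>\tfrac12\|f\|^2+z/n\big)\le2e^{-cz}.$$
Since $\sum_{h'\in\mathcal H_n}e^{-c/h'}\le C$, we obtain
$$\|f\|_*^2\le2\|f\|^2+\frac1{nh'}+r_n,\qquad\|f\|^2\le2\|f\|_*^2+\frac1{nh'}+r_n,\tag{7}$$
simultaneously for $h'\in\mathcal H_n$ and $f\in\{T_{h,h'},T_{h',h},W_{h'}\}$. For the single function $T_{h,0}$, (7) holds without the term $1/(nh')$. Also, $T_{0,h}=0$.

We have $|\hat F-F|\le W_{h'}+e_{h'}$. For $\kappa\ge1+C_0$, (6) and (7) therefore give
$$\|\hat F-F\|^2\le V(0)/4+r_n.\tag{8}$$

**Step 3: selection.** Write $\hat s-\hat s_h=T_{\hat h,h}-T_{h,\hat h}$. By (7) and the definitions of $A$ and $\hat h$,
$$\|\hat s-F\|^2\le C\{A(h)+V(h)+\|\hat s_h-F\|^2\}+r_n.\tag{9}$$

Take first $h=0$. Then $A(0)=0$, so (8) bounds the risk by $C\,\mathbb EV(0)+C/n$. Lemma 2(b) now gives the part of (3) that involves $\Gamma_h$.

Take next $h>0$, and put $b=\|g_h-g\|_{L^2(\mathbb R)}$. By (5) and (6),
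$$\|\hat s_h-F\|^2\le C\{b^2+1/(nh)\}+r_n.$$
For $h'>0$, apply (5) to $K_{h'}$, and to $K_h\star K_{h'}$ at scale $\max(h,h')$. Young's inequality, (6) and (7) give
$$\|T_{h,h'}\|_*^2\le Cb^2+\frac{C_K}{nh'}+r_n,$$
where $C_K$ depends only on $K$. For $h'=0$, (7) and (8) give
$$\|T_{h,0}\|_*^2\le4\|\hat s_h-F\|^2+V(0)+r_n .$$
If also $\kappa\ge C_K$, it follows that $A(h)\le C\{b^2+1/(nh)\}+r_n$. Substituting in (9) completes the proof. □

### 5.2. Proof of Lemma 2

We first isolate the noise. Write (1) as $dQ_j=a_j\,d\Lambda_j$, where
$$(a_{-1},\Lambda_{-1})=(F,F_L),\qquad(a_0,\Lambda_0)=(\pi,F),\qquad(a_1,\Lambda_1)=(1-F,F_R).$$
Let $\sigma_j=n(\hat Q_j-Q_j)$. Fix a point $t$ and a closed interval $B\ni t$. For $\gamma>0$, put $u_j=\gamma/(a_j+\gamma)$ and
$$M(\gamma)=\max_j\ \max_{q=1,2}\ \sup_J\Big\{\Big|\int_Ju_j^q\,d\sigma_j\Big|-\frac n8\int_Ju_j^2\,dQ_j\Big\}_+ ,$$
where $J\subset B$ has the form $(t,v]$ or $[v,t)$. For $0<k\le1$, define
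$$\Xi_k(t)=1+M(\delta_k)+\sum_{i\ge0}2^{-i/2}M\big(2^i/\sqrt{nk}\big).$$
Finally, set
$$\Theta_h(t)=\{\Xi_h(t)+\Xi_{h\wedge\pi(t)}(t)\}^4,\qquad \Sigma_h=\int\{\Theta_h^2+\Delta_h^2/\delta_h^2\}\,d\phi,$$
with the convention $\Xi_0=0$.

We use two choices of $B$. The *global* choice is $[0,\infty]$. The *local* choice is $\{x:|\phi(x)-\phi(t)|\le h^{1/4}\}$.

**Lemma 3.** *Let $1/n\le h\le1$ and $p\ge2$. For either choice of $B$, $\mathbb E\,\Xi_k(t)^p\le C_p$ and $\mathbb E\Delta_h(t)^p\le C_p\delta_h^p$. For the local choice, $\mathbb E(\Sigma_h-C_1)_+\le Ch^2$. The constants do not depend on the model.*

The next lemma is deterministic. It says that certain errors cannot be corrected at later times.

**Lemma 4.** *Suppose that $t$ is not an observation, and let $0<k\le1$. There is an $\varepsilon$ with $400\le\varepsilon\sqrt{nk}\le800\,\Xi_k(t)^2$ for which the following holds. Let $(H,\rho)$ solve the score equations on $(t,\infty]$. Put $\alpha=H-F$ and $\eta=\rho-\pi$, and let $\tau=\pm1$. Assume one of:*

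*(i) $\tau\alpha(t)>3\varepsilon$ and $\tau\eta(t+)\le-3\delta_k$;*

*(ii) $\tau=1$, $\alpha(t)>3\varepsilon+13\Gamma_k(t)$ and $\eta(t+)\le9\delta_k$.*

*Then $\tau\alpha>2\varepsilon$ on $B\cap[t,\infty]$. The reflected statements hold with the same $\varepsilon$.*

In particular, the reflection of (i) is:

(i′) If $(H,\rho)$ solves the score equations on $[0,t)$, $\tau\alpha(t-)>3\varepsilon$ and $\tau\eta(t-)\ge3\delta_k$, then $\tau\alpha(x-)>2\varepsilon$ on $B\cap[0,t]$.

**Step 1: errors cannot persist.** Call the conclusion of Lemma 4, on either side of $t$, *persistence*. It is impossible for the global choice, because $\alpha(0-)=\alpha(\infty)=0$.

For the local choice, consider the event
$$\Omega_h=\{G<h^{-1/4}n^{-1/2}\},\qquad G=\sup_J\Big|\int_J(\hat F-F)\,d\phi\Big|,$$
where $J$ ranges over all intervals. On $\Omega_h$, persistence is impossible for $H=\hat F$ and $k\le h$. Indeed, each side of $B$ either reaches an end of $[0,\infty]$ or has $\phi$-length $h^{1/4}$.

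In Steps 2 and 3, we use either the global choice, or the local choice on $\Omega_h$.

**Step 2: pointwise bounds.** Let $k\le h$, and suppose that $t$ is not an observation. We claim that
$$|\hat F-F|(t)\le3\varepsilon\quad\text{if }|\hat\pi-\pi|(t)\ge3\delta_k,\tag{10}$$
$$|\hat F-F|(t)\le3\varepsilon+13\Gamma_k(t),\tag{11}$$
$$e_k(t)\le3\varepsilon.\tag{12}$$

For (10), use (i) when the two errors have opposite signs, and (i′) when they have the same sign. To apply (i′), note that $\hat F(t-)\le\hat F(t)$, with equality if $\hat\pi(t)>0$.

For (11), take $H$ as in Lemma 1 with $\lambda\in\{0,6\delta_k\}$, and suppose that $\alpha(t)>3\varepsilon+13\Gamma_k(t)$. If $\eta(t+)\le9\delta_k$, then (ii) applies. Otherwise $\eta(t-)>3\delta_k$, so $H$ has no atom at $t$ and (i′) applies. Both cases give persistence.

With $\lambda=0$, this argument and its reflection prove (11). With $\lambda=6\delta_k$ and the global choice, they give $W_k(t)\le6\varepsilon+26\Gamma_k(t)$. By Lemma 3, this proves (b).

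For (12), consider $H^+$. Since the logarithm is concave, the pointwise maximum and minimum of the two c.d.f.s satisfy
$$\ell(H^+\vee\hat F)+\ell(H^+\wedge\hat F)\ge\ell(H^+)+\ell(\hat F).$$
So $H^+\vee\hat F$ also maximizes the tilted criterion, and it has the same value at $t$. We may therefore assume $H^+\ge\hat F$.

Suppose that $H^+(t)<F(t)-3\varepsilon$. The function $\eta$ jumps by $6\delta_k$ at $t$, so either $\eta(t+)\ge3\delta_k$ or $\eta(t-)\le-3\delta_k$. Then (i) or (i′) gives persistence of $H^+$ below $F$, and hence of $\hat F$ below $F$. This is impossible. Reflection completes the proof of (12).

**Step 3: integrated errors.** Put $\hat m=\hat\pi\hat F(1-\hat F)$ and $\mu=\hat m-m$. We first show that
$$|\mu(t)|\ge2\delta_h\quad\Longrightarrow\quad|\hat F-F|(t)\le C\,\Theta_h(t)/\sqrt{nh}.\tag{13}$$
If $|\hat\pi-\pi|(t)\ge3\delta_h$, this follows from (10). Otherwise, the bound
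$$|\mu|\le\tfrac14|\hat\pi-\pi|+\pi|\hat F-F|$$
gives $\pi(t)|\hat F-F|(t)\ge\delta_h$. Take $k=h\wedge\pi(t)$. On the interval defining $\Gamma_k(t)$ we have $\pi\ge k/2$, so $\Gamma_k(t)\le2/\sqrt{nk}$. By (11),
$$|\hat F-F|(t)\le C\,\Xi_k(t)^2/\sqrt{nk}.$$
This suffices if $k=h$. If $k=\pi(t)$, then
$$|\hat F-F|(t)\le\frac{\pi(t)|\hat F-F|^2(t)}{\delta_h}\le\frac{C\,\Xi_k(t)^4}{\sqrt{nh}},$$
which proves (13).

By (4), $\hat m$ is constant between observations, and
$$d\hat m=(1-\hat F)\,d\hat Q_{-1}+\{1-\hat F-\hat F(\cdot-)\}\,d\hat Q_0-\hat F\,d\hat Q_1 .$$
The three coefficients are monotone and bounded by one. Subtract (2) and integrate the noise terms by parts. For points $y<y'$ of $I_h(x)$ that are not observations, we get
$$\Big|\int_y^{y'}(\hat F-F)\,d\phi\Big|\le|\mu(y)|+|\mu(y')|+C\Delta_h(x).$$

Given $J\subset I_h(x)$, consider its non-observation points at which $|\mu|<2\delta_h$. Let $y$ and $y'$ tend to their infimum and supremum through such points. On the rest of $J$, or on all of $J$ if there are no such points, use (13). We obtain
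$$\sqrt{nh}\,U_h(x)\le C\Big\{1+\frac{\Delta_h(x)}{\delta_h}+\frac1h\int_{I_h(x)}\Theta_h\,d\phi\Big\}.\tag{14}$$
This plays the role that Marshall's (1970) lemma plays for the Grenander estimator. The Cauchy–Schwarz inequality, Fubini's theorem and (12) then give
$$nh\{\|U_h\|^2+\|e_h\|^2\}\le C(1+\Sigma_h).\tag{15}$$

**Step 4: conclusion.** With the global choice, (14) and Lemma 3 prove (a). Since $G\le U_1(x)$, part (a) with $p=16$ gives $\mathbb P(\Omega_h^c)\le Ch^4$.

On $\Omega_h^c$, use (15) with the global choice. By the Cauchy–Schwarz inequality, this event contributes at most $Ch^2$ to the expectation of the left side. On $\Omega_h$, use (15) with the local choice, and the last bound of Lemma 3. Dividing by $nh$ proves (c). □

### 5.3. Proof of Lemma 3

We use the classical devices of symmetrization and Poissonization. Take mutually independent copies $O_{il}$ of $(X,Y)$, uniform signs $\tau_{il}$, and Poisson variables $N_i$ of mean $\ln2$. Put
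$$\sigma^*=4\sum_{i=1}^n\sum_{l=1}^{N_i}\tau_{il}\mathbf 1\{O_{il}\in\cdot\}.$$
Given $(\tau_{i1},O_{i1})_{i\le n}$, its conditional expectation is $\sigma'=2\sum_i\tau_{i1}\mathbf 1\{O_{i1}\in\cdot\}$.

Each quantity $\Psi$ whose expectation we must bound is built from countable suprema of affine functions of $\sigma$, using sums, integrals and nondecreasing convex maps. Symmetrization and conditional Jensen's inequality therefore give
$$\mathbb E\Psi(\sigma)\le\mathbb E\Psi(\sigma')\le\mathbb E\Psi(\sigma^*).$$
So we may work with $\sigma^*$, whose restrictions to disjoint sets are independent.

Let $\theta=1/128$. For $0\le u\le1$, we have $\cosh(4\theta u^q)-1\le\theta u^2/8$. Hence
$$v\mapsto\exp\Big(\pm\theta\int_{(t,v]}u_j^q\,d\sigma_j^*-\frac{\theta n}8\int_{(t,v]}u_j^2\,dQ_j\Big)$$
is a supermartingale, and likewise to the left of $t$. The maximal inequality gives $\mathbb P(M(\gamma)>z)\le24e^{-z/128}$ for every $\gamma$. This bounds the moments of $\Xi_k$. Since $nh\ge1$, the inequalities of Doob and Rosenthal bound those of $\Delta_h/\delta_h$.

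For the local choice, the integrand of $\Sigma_h$ at $t$ depends only on $\sigma^*$ within $\phi$-distance $3h^{1/4}$ of $t$. Cut the range of $\phi$ into $O(h^{-1/4})$ cells of length $6h^{1/4}$, the last one possibly shorter. Each cell contributes to $\Sigma_h$ a variable of $L^{16}$-norm at most $Ch^{1/4}$.

The contributions of the even cells are independent, and so are those of the odd cells. The Marcinkiewicz–Zygmund inequality gives
$$\mathbb E|\Sigma_h-\mathbb E\Sigma_h|^{16}\le C(h^{1/8})^{16}=Ch^2.$$
Since $\mathbb E\Sigma_h\le C$ and $(z-1)_+\le|z|^{16}$, the last claim follows. □

### 5.4. Proof of Lemma 4

Write $\delta=\delta_k$. Let $i$ be the least integer with $2^{i/2}\ge20\,\Xi_k(t)$, and put $\varepsilon=2^i/\sqrt{nk}$. This choice is invariant under reflection and satisfies the stated bounds. Moreover,
$$M(\varepsilon)\vee M(\delta)\le n\varepsilon\delta/20,\qquad\varepsilon k\ge400\,\delta.\tag{16}$$
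We may assume $\varepsilon\le1$, since otherwise neither (i) nor (ii) can hold.

**Three comparisons.** Write (4) as $d\hat Q_j=\hat a_j\,d\hat\Lambda_j$, where
$$(\hat a_{-1},\hat a_0,\hat a_1)=(H,\rho,1-H),\qquad\hat\Lambda_0=H,\qquad d\rho=d\hat\Lambda_{-1}-d\hat\Lambda_1.$$
Fix $\gamma$ and $j$, and drop the index $j$. Note that
$$\gamma^{-1}u\,dQ=(1-u)\,d\Lambda,\qquad\gamma^{-1}u^2\,dQ=u(1-u)\,d\Lambda.$$
Let $J=(t,v]\subset B$, and put $E=\int_Ju\,d\Lambda$ and $z=M(\gamma)/(n\gamma)$. With hypotheses required $(\Lambda+\hat\Lambda)$-almost everywhere on $J$, we have
$$\hat a\ge a+2\gamma\ \Longrightarrow\ (\hat\Lambda-\Lambda)(J)\le-E/2+4z,\tag{17}$$
$$\hat a\le a-2\gamma\ \Longrightarrow\ (\hat\Lambda-\Lambda)(J)\ge E/2-4z,\tag{18}$$
$$\hat a\le a+10\gamma\ \Longrightarrow\ (\hat\Lambda-\Lambda)(J)\ge-12E-10z.\tag{19}$$

For (17), use $d\hat\Lambda\le\gamma^{-1}u\,d\hat Q$ and the definition of $M$.

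For (18), the tangent to $y\mapsto1/y$ at $a+\gamma$ gives $d\hat\Lambda\ge\gamma^{-1}(u+3u^2)\,d\hat Q$. Hence
$$(\hat\Lambda-\Lambda)(J)\ge-E+\Big(3-\frac48\Big)\int_Ju(1-u)\,d\Lambda-4z.$$
The hypothesis forces $a\ge2\gamma$, so $u\le1/3$, and (18) follows.

For (19), the same tangent gives $d\hat\Lambda\ge\gamma^{-1}(u-9u^2)\,d\hat Q$, and $1+9+10/8\le12$.

We also need (18) when its hypothesis holds only on $(t_1,v]$, with $t_1>t$. Write the noise there as the difference of the noise on $(t,v]$ and on $(t,t_1]$. The same calculation gives
$$(\hat\Lambda-\Lambda)(t_1,v]\ge-\int_{(t,t_1]}u\,d\Lambda-8z.\tag{20}$$

**Propagation.** Suppose that the conclusion of the lemma fails. By right-continuity, there is a first point $v>t$ of $B$ with $\tau\alpha(v)\le2\varepsilon$.

For $t<x<v$, apply (17) and (18) on $(t,x]$, with $j=\pm1$ and $\gamma=\varepsilon$. Since $u\ge\varepsilon/2$, (16) gives
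$$\tau\eta(x+)\le\tau\eta(t+)+\delta-\frac\varepsilon4\{\nu(x)-\nu(t)\}.\tag{21}$$
The function $\rho$ is continuous at every atom of $H$ in $(t,\infty]$. So (21) bounds $\tau\eta$ at $(F+H)$-almost every point of $(t,v]$, including a possible atom at $v$.

Under (i), we get $\tau\eta\le-2\delta$ there. Apply (17) or (18) with $j=0$ and $\gamma=\delta$. Then $\tau\alpha(v)\ge\tau\alpha(t)-\varepsilon>2\varepsilon$, a contradiction.

Under (ii), let $t_1=\sup\{x:\nu(x)-\nu(t)\le k/2\}$. By (21) and (16), $\eta\le10\delta$ up to $t_1\wedge v$, and $\eta\le-2\delta$ on $(t_1,v]$. Apply (19) to the first interval, and (20) to the second if it is nonempty. This gives
$$\alpha(v)\ge\alpha(t)-13\Gamma_k(t)-\frac{18M(\delta)}{n\delta}>2\varepsilon,$$
again a contradiction. □

### 5.5. Proof of Corollary 1

Taylor's formula and Minkowski's inequality give $\|g_h-g\|_{L^2(\mathbb R)}\le Ch^\beta$. Take $h\asymp n^{-1/(2\beta+1)}$ in (3). □

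### 5.6. Proof of Theorem 2

**Upper bound.** On $[1,2]$, we have $\pi=w/3$ and $\phi=\Phi$, where
$$\Phi(x)=\{x-w+2wF(x)\}/3 .$$
The map $\Phi$ is a bijection of $\mathbb R$ with slope at least $1/3$, and $g=F\circ\Phi^{-1}$. Thus $g$ is $\beta$-Hölder, with a constant depending only on $\beta$ and $D$. It varies only on an interval of length at most one. Hence $\|g_h-g\|_{L^2(\mathbb R)}\le Ch^\beta$, and (3) gives the rate $n^{-2\beta/(2\beta+1)}$.

The other rate matters only when $\sqrt w\ge n^{-1/(2\beta+1)}$. In that case $\mathcal H_n$ contains a bandwidth $h\asymp\sqrt w$. The function $F$ is Lipschitz, and $\nu'=2/3$ on $(1,2)$. Therefore $\Gamma_h\le Ch\delta_h/w$, and (3) bounds the risk by
$$C\Big\{\frac{h^3}{nw^2}+\frac1{nh}\Big\}\le\frac{C'}{n\sqrt w}.$$

**Lower bound.** Fix a smooth $F_0\in\mathcal F(\beta,D/2)$ with positive density on $(1,2)$. Fix a nonzero smooth function $\chi$ supported in $(0,1)$. Let
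$$N=\lceil\min(n^{1/(2\beta+1)},w^{-1/2})\rceil,\qquad b=1/(2N),\qquad a=c_0/\sqrt{nb}.$$
Cut $[5/4,7/4]$ into $N$ intervals of length $b$, with left endpoints $x_i$. For $\omega\in\{0,1\}^N$, put
$$F_\omega(x)=F_0(x)+a\sum_{i=1}^N\omega_i\,\chi\big((x-x_i)/b\big).$$

We have $a\le Cc_0b^\beta$ and $w\le16b^2$. For small $c_0$, all the $F_\omega$ belong to $\mathcal F(\beta,D)$. Moreover $F_\omega$, $1-F_\omega$ and $F_\omega'$ are bounded below on $[5/4,7/4]$.

By (1), changing one coordinate of $\omega$ gives a $\chi^2$-divergence, per observation, of at most
$$Ca^2(b+w/b)\le C'c_0^2/n.$$
Finally, $d\phi\ge dx/3$ on $[1,2]$ for every $\omega$. Assouad's lemma (Tsybakov 2009, Section 2.7) bounds the minimax risk below by
$$cNa^2b\asymp N/n\asymp\psi_n(\beta,w).\qquad\square$$

## References

Banerjee, M. and Wellner, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* 29.

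Brunel, E. and Comte, F. (2009). Cumulative distribution function estimation under interval censoring case 1. *Electron. J. Stat.* 3.

Chagny, G. (2012). Nonparametric warped kernel estimators. Preprint.

Chang, M. N. (1990). Weak convergence of a self-consistent estimator of the survival function with doubly censored data. *Ann. Statist.* 18.

Chang, M. N. and Yang, G. L. (1987). Strong consistency of a nonparametric estimator of the survival function with doubly censored data. *Ann. Statist.* 15.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39.

Groeneboom, P., Jongbloed, G. and Witte, B. I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. *Ann. Statist.* 38.

Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser.

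Gu, M. G. and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Ann. Statist.* 21.

Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* 10.

Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference.* Cambridge University Press.

Mykland, P. A. and Ren, J.-J. (1996). Algorithms for computing self-consistent and maximum likelihood estimators with doubly censored data. *Ann. Statist.* 24.

Ren, J.-J. (1997). On self-consistent estimators and kernel density estimators with doubly censored data. *J. Statist. Plann. Inference* 64.

Stute, W. (1984). Asymptotic normality of nearest neighbor regression function estimates. *Ann. Statist.* 12.

Tang, R., Banerjee, M. and Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. *Ann. Statist.* 40.

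Thomas, D. R. and Grunkemeier, G. L. (1975). Confidence interval estimation of survival probabilities for censored data. *J. Amer. Statist. Assoc.* 70.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Turnbull, B. W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. *J. Amer. Statist. Assoc.* 69.

Yang, S.-S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. *J. Amer. Statist. Assoc.* 76.
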